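# A short proof of the accuracy of approximate Gibbs sampling in generalized linear models with bounded skewness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a direct proof of a theorem of Kolassa (1999): in a generalized linear model with $n$ replicates, an irreducible approximate Gibbs sampler has an equilibrium distribution within $O(1/n)$, in total variation, of the conditional distribution of the sufficient statistics. The responses are assumed to have bounded standardized third moments, the sufficient statistic to be lattice or to have a bounded density, and the conditioning value to stay in a compact interior set. The sampler may use any approximation obeying Kolassa's error bounds, or either of two standard double saddlepoint formulas. One contraction estimate yields existence, geometric convergence and accuracy together. An example shows that the moment condition cannot be omitted.

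*Key words and phrases.* Conditional inference, Gibbs sampler, saddlepoint approximation, self-concordance.

## 1. Introduction

This paper treats the error incurred when a null conditional distribution is simulated by Gibbs sampling from approximate one-dimensional conditionals. Let $Y_1,\dots,Y_J$ be independent, with densities or mass functions

$$\exp\bigl(\eta_jy-L_j(\eta_j)-h_j(y)\bigr),\qquad \eta_j=z_j\beta, \tag{1}$$

where the $z_j$ are the rows of a fixed $J\times d$ matrix $Z$ of rank $d$. Each family is nondegenerate and has an open natural parameter interval. In the *continuous case* the $Y_j$ have Lebesgue densities. In the *lattice case* the $Y_j$ and the entries of $Z$ are integers.

Let $T$ be the mean of $n$ independent copies of $X=Z^{\mathsf T}Y$, and let $S=(T_{a+1},\dots,T_d)$. The target $\pi_n$ is the law of $T$ given $S=s$ when $\beta_1=\dots=\beta_a=0$. The following are assumed.

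(2) The standardized third moments are bounded: $|L_j'''|\le M(L_j'')^{3/2}$ for all $j$.

(3) In the continuous case, for each $\beta$ the density of $T$ is bounded for some $n$.

(4) The value $s$, which may vary with $n$, is a possible value of $S$ and stays in a compact subset of the interior of its convex support.

Kolassa and Tanner (1994) proposed the sampler. Kolassa (1999), Theorem 3.9, states that its equilibrium distribution is within $O(1/n)$ of $\pi_n$ if the chain is irreducible and the approximations obey the bounds (10) below. He introduces those bounds under condition (2). That condition is not repeated in his theorem, but Section 3.5 shows that it cannot be left out. It admits normal and gamma responses and excludes binomial and Poisson responses. Conditions (3) and (4) make explicit the usual setting for saddlepoint density approximations, on which his proof also draws.

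Kolassa's argument applies results of Nummelin (1984) and Rosenthal (1995) to both the exact and the approximating chains. It then constructs a third chain from the minimum of their kernels, and compares operators at two sample sizes using uniformity of the saddlepoint density approximation. The proof below keeps his idea of building a drift function from the likelihood ratio statistic, but analyzes only the approximating chain. That chain is a contraction which moves $\pi_n$ by $O(1/n)$, so its fixed point lies within $O(1/n)$ of $\pi_n$. No Markov chain convergence theorem is quoted. Accuracy of the approximations is needed only on a compact set, so the uniformity results of Kolassa (1998a, b) are not needed either.

The contraction lemma is a version of that of Hairer and Mattingly (2011). Its use for perturbation bounds is standard; see Rudolf and Schweizer (2018). Condition (2) is self-concordance in the sense of Nesterov and Nemirovskii (1994), and the Hessian comparison in Lemma 3.1 comes from that theory. The sign argument in Lemma 3.3 adapts Stewart (1989). The conditioning device in Lemma 3.5 is familiar from Zabell (1980) and Diaconis and Freedman (1988).

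Section 2 collects background. Section 3 proves the theorem, applies it to the saddlepoint formulas and gives the counterexample.

## 2. Background on Markov chains and conditional approximations

Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $s$ or the state of the chain.

### 2.1. Markov chain notation

For a transition kernel $P$, write $PV(t)=\int V(t')P(t,dt')$ and $\sigma P=\int P(t,\cdot)\,\sigma(dt)$.

**Lemma 2.1.** *Let $V\ge1$ be a finite measurable function, let $b\ge1$ and $0<\alpha\le1/6$, and let $\nu$ be a probability measure on $\mathscr T=\{V\le16b\}$. Suppose that*

$$PV\le V/2+b,\qquad P(t,\cdot)\ge\alpha\nu\quad\text{for }t\in\mathscr T. \tag{5}$$

*Put $A=2b/\alpha$ and $\|\sigma\|=\int(A+V)\,d|\sigma|$. Then $\|\sigma P\|\le(1-\alpha/2)\|\sigma\|$ for every signed measure $\sigma$ of total mass zero.*

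*Proof.* Let $R_t=P(t,\cdot)-\alpha\nu$. If $t\in\mathscr T$, then $R_t\ge0$, and

$$\|R_t\|\le(1-\alpha)A+V(t)/2+b=A-b+V(t)/2 .$$

Otherwise $\int V\,d\nu\le16b<V(t)$, and

$$\|R_t\|\le(1+\alpha)A+V(t)/2+b+V(t)/6\le A-b+\tfrac{11}{12}V(t).$$

Both bounds are at most $(1-\alpha/2)(A+V(t))$. Since $\sigma$ has mass zero, $\sigma P=\int R_t\,\sigma(dt)$. □

### 2.2. Likelihood notation

Let $K(\beta)=\sum_jL_j(z_j\beta)$. The gradient $K'$ is a diffeomorphism from the parameter space onto the interior $\Omega$ of the convex support of $X$ [Barndorff-Nielsen (1978), Chapter 9]. Its inverse is the maximum likelihood estimator $\hat\beta(t)$. Let $\Omega_s$ be the set of points of $\Omega$ whose last $d-a$ components equal $s$.

By (4), the estimate of $\beta$ under the null hypothesis stays in a compact set. Move the origin of the parameter space to this estimate, and normalize so that $L_j(0)=0$. This changes neither the conditional distributions nor the approximations below. Probabilities are now computed at $\beta=0$, and the mean $t^*=K'(0)$ lies in $\Omega_s$. Define

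$$I(t)=\sup_\beta\{\beta^{\mathsf T}t-K(\beta)\}.$$

Then $I$ is convex, $I'=\hat\beta$ and $I''=K''(\hat\beta)^{-1}$. Write $I_{uu}$ for the diagonal entries of $I''$. On $\Omega_s$, $2nI$ is the likelihood ratio statistic. By Taylor's theorem and convexity,

(6) $I(t)$, $|t-t^*|^2$ and $|\hat\beta(t)|^2$ are within constant factors of one another whenever one of them is sufficiently small.

Fix $\delta>0$ so small that $\{I\le2\delta\}$ lies in a fixed compact subset of $\Omega$.

For $u\le a$, let $t_{-u}$ be $t$ with component $u$ removed, and let $\tilde\beta$ maximize the likelihood subject to $\beta_u=0$. The point $\tilde t=K'(\tilde\beta)$ satisfies $\tilde t_{-u}=t_{-u}$, and it minimizes $I$ on the line through $t$ in direction $u$. The log likelihood ratio per replicate for $\beta_u=0$ is

$$D_u(t)=I(t)-I(\tilde t),\qquad 0\le D_u\le I. \tag{7}$$

### 2.3. Conditional distribution approximations

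In the lattice case, densities are taken with respect to the measure giving mass $1/n$ to each multiple of $1/n$ in each coordinate. Let $\Lambda\subset\mathbb Z^d$ be the lattice generated by differences of possible values of $X$, so that $nT$ lies in a single coset of $\Lambda$. Let $e_u$ be the $u$th unit vector. In the continuous case, $T$ and its subvectors have continuous densities for large $n$, and conditional densities are ratios of these.

Write $f_u(t)$ for the density of $T_u$ given $T_{-u}$. Its double saddlepoint approximation is

$$\check f_u=\sqrt{\frac n{2\pi}}\,\frac{e^{-nD_u}}{\rho_u},\qquad \rho_u^2=\frac{\det K''(\hat\beta)}{\det K''_{-u}(\tilde\beta)},$$

where $K''_{-u}$ omits row and column $u$. [In Kolassa (1999), $\rho_u$ is misprinted as a multiplier.] Two classical consequences of the local Edgeworth expansion will be used. Both hold under (3) and (4); see Bhattacharya and Ranga Rao (1976), Sections 19 and 22, Barndorff-Nielsen and Cox (1979) and Jensen (1995).

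(8) The density of any $k$ components of $T$ is at most $Cn^{k/2}$. For fixed $B$, it is at least $c_Bn^{k/2}$ within distance $B/\sqrt n$ of its mean.

(9) $f_u=\check f_u\,(1+O(1/n))$ uniformly on compact subsets of $\Omega$.

In the lattice case these statements refer to points of the supporting coset, and (9) requires $e_u\in\Lambda$.

The conditions numbered (8)–(11) in Kolassa (1999) say that the approximating conditional densities $\tilde f_u$ satisfy

$$0\le\tilde f_u\le\check f_u\Bigl(1+\frac\kappa n e^{n_0D_u}\Bigr),\qquad |\tilde f_u-f_u|\le\frac\kappa n e^{n_0D_u}f_u \tag{10}$$

for some constants $\kappa$ and $n_0$ and all $n\ge n_0$. The approximations of most interest are the distribution function formulas [Skovgaard (1987), Jensen (1992)]

$$F^1=\Phi(\sqrt n\,w)+n^{-1/2}\phi(\sqrt n\,w)\Bigl(\frac1w-\frac1{\check z}\Bigr), \tag{11}$$

$$F^2=\Phi\Bigl(\sqrt n\,w+\frac{\log(\check z/w)}{\sqrt n\,w}\Bigr). \tag{12}$$

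Here $w=\operatorname{sgn}(\hat\beta_u)\sqrt{2D_u}$ and $\check z=\rho_u\hat\beta_u$, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

## 3. The approximating chain

The chain moves on a subset $\mathfrak T_n$ of $\Omega_s$ containing every point of $\Omega_s$ at which $T$ has positive density. In the lattice case, $n\mathfrak T_n$ lies in the coset carrying $nT$. Let $\tilde P_u$ be the kernel that redraws component $u$ from its approximate conditional distribution. One step of the chain is the sweep $\tilde P=\tilde P_1\cdots\tilde P_a$. Only two properties of the updates will matter.

(13) $\tilde P_u\,e^{nD_u/4}\le C$ on $\mathfrak T_n$.

(14) On $\{I\le\delta\}$, update $u$ has density $f_u\,(1+O(1/n))$, uniformly.

### 3.1. Bounds for a single update

Measure the length of a path in $\Omega$ by Fisher information:

$$d\lambda^2=dt^{\mathsf T}I''\,dt=d\hat\beta^{\mathsf T}K''\,d\hat\beta=\sum_jL_j''(\eta_j)\,d\eta_j^2,\qquad \eta_j=z_j\hat\beta .$$

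Let $\lambda_u(t)$ be the length of the segment from $\tilde t$ to $t$.

**Lemma 3.1.** *Under (2),*

$$D_u\ge c\min(\lambda_u,\lambda_u^2),\qquad 1/\rho_u\le\sqrt{I_{uu}}\;e^{C\lambda_u},\qquad w/\check z\le e^{C\lambda_u}. \tag{15}$$

*In the lattice case, also $I_{uu}\le C$ and $\Omega=\mathbb R^d$.*

*Proof.* By (2), $|d\log L_j''|\le M\,d\lambda$. Along a path of length $\lambda$, the quadratic forms $K''$ and $I''$ therefore change by a factor of at most $e^{M\lambda}$. Since $I_{uu}=\det K''_{-u}(\hat\beta)/\det K''(\hat\beta)$, the second inequality follows.

On the segment from $\tilde t$, the derivative $\hat\beta_u=\partial I/\partial t_u$ starts at zero, and $d|\hat\beta_u|=\sqrt{I_{uu}}\,d\lambda$. Hence

$$\int_0^{\lambda_u}e^{-Mx/2}dx\;\le\;\frac{|\hat\beta_u|}{\sqrt{I_{uu}}}=\frac{dD_u}{d\lambda_u}\;\le\;\int_0^{\lambda_u}e^{Mx/2}dx .$$

Integration gives the first inequality, and also $|w|\le\lambda_ue^{C\lambda_u}$. The display and the second inequality give $|\check z|\ge\lambda_ue^{-C\lambda_u}$, which proves the third.

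In the lattice case, regard the standard deviation of $Y_j$ as a function of its mean. By (2), its slope is at most $M/2$ in absolute value. Let $\varepsilon\le1/2$. An integer variable whose mean is at least $\varepsilon$ from $\mathbb Z$ has variance at least $\varepsilon/2$, and every mean is within $\varepsilon$ of such a mean. Thus $\sqrt{L_j''}\ge\sqrt{\varepsilon/2}-M\varepsilon/2$, which is positive for small $\varepsilon$. This bounds $I''$. It also shows that $Y_j$ is unbounded in both directions, since the variance would tend to zero at an endpoint of the support. □

**Lemma 3.2.** *Under (2), the bounds (10) imply (13) and (14).*

*Proof.* Property (14) follows from $D_u\le I$. For (13), use (10), (15) and $n\min(\lambda,\lambda^2)\ge\sqrt n\lambda-1$ to obtain

$$\tilde f_u\,e^{nD_u/4}\le C\sqrt{nI_{uu}}\;e^{C\lambda_u-nD_u/2}\le C\sqrt{nI_{uu}}\;e^{-c\sqrt n\lambda_u}.$$

The right side has a bounded integral in $t_u$, because $\sqrt{I_{uu}}\,|dt_u|=|d\lambda_u|$. In the lattice case, $I_{uu}\le C$, so the right side varies by a bounded factor over intervals of width $1/n$. The lattice sum is then at most a constant times the integral. □

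### 3.2. Convergence of the chain

Assume (2)–(4), (13) and (14), and put

$$V=e^{nI/8}.$$

The next two lemmas verify (5) with constants free of $n$. The first replaces Lemma 3.7 of Kolassa (1999). The proof of that lemma bounds the expectation of $nI$ after a sweep independently of the starting point, which is not possible even for two correlated normal components.

**Lemma 3.3.** *There is a constant $b\ge1$ such that $\tilde PV\le V/2+b$.*

*Proof.* We first show that

$$|\hat\beta(t)|\le C\max_{u\le a}|\hat\beta_u(t)|\qquad\text{for }t\in\Omega_s. \tag{16}$$

Consider the closed cone of vectors $v$ such that each $z_jv$ is zero or has the sign of $z_j\hat\beta$. If $v$ is in this cone and $v_1=\dots=v_a=0$, then

$$0=v^{\mathsf T}(t-t^*)=\sum_j(z_jv)\{L_j'(z_j\hat\beta)-L_j'(0)\}.$$

Each term is positive unless $z_jv=0$, so $v=0$. By compactness of the unit sphere, $|v|\le C\max_{u\le a}|v_u|$ on the cone. The cone contains $\hat\beta$, and at most $3^J$ cones occur. This proves (16).

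Next let $q=\hat\beta/(1+|\hat\beta|)$. By (2), $(L_j'')^{-1/2}$ is Lipschitz, so the eigenvalues of $K''(\beta)$ are at least $c(1+|\beta|)^{-2}$. Along any path, therefore,

$$|dq|\le|d\hat\beta|/(1+|\hat\beta|)\le C\,d\lambda .$$

Let $t^0,\dots,t^a$ be the points visited in a sweep. Join each $t^{u-1}$ to $t^u$ by way of the minimizer of $I$ on their common line. The resulting path has length $\ell=\sum_u\{\lambda_u(t^{u-1})+\lambda_u(t^u)\}$. For each $u\le a$, $q_u$ vanishes at the $u$th minimizer, so $|q_u(t^0)|\le C\ell$. By (16), $|q(t^0)|\le C\min(1,\ell)$. By (15),

$$\Delta:=\sum_u\{D_u(t^{u-1})+D_u(t^u)\}\ge c\min(1,\ell^2)\ge c|q(t^0)|^2 .$$

Finally, (7) gives

$$I(t^a)-I(t^0)=\sum_u\{D_u(t^u)-D_u(t^{u-1})\}=2\sum_uD_u(t^u)-\Delta .$$

Multiply by $n/8$, exponentiate, and apply (13) to each update in turn. The result is

$$\tilde PV\le Ce^{-cn|q|^2}V .$$

The factor multiplying $V$ is at most $1/2$ unless $|q|^2\le C/n$. In that case $V$ is bounded, by (6). □

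**Lemma 3.4.** *In the lattice case, suppose that the chain is irreducible. Let $\nu$ be uniform on $\mathscr T=\{t\in\mathfrak T_n:V(t)\le16b\}$. There is a constant $\alpha\in(0,1/6]$ such that $\tilde P(t,\cdot)\ge\alpha\nu$ for $t\in\mathscr T$.*

*Proof.* By (6), $\mathscr T$ lies in a cube of side $C/\sqrt n$ centered at $t^*$. By (6) and (8), its $a$-dimensional measure is at least $cn^{-a/2}$. A sweep from $t\in\mathscr T$ to $t'\in\mathscr T$ passes through the points $(t'_1,\dots,t'_u,t_{u+1},\dots,t_d)$, all of which lie in the cube.

In the lattice case these points also lie in the supporting coset. Indeed, by irreducibility some sequence of updates leads from $t$ to $t'$. Adding the moves made in direction $u$ shows that $n(t'_u-t_u)e_u\in\Lambda$.

By (8), $f_u\ge c\sqrt n$ at each of these points. By (14), the transition density from $t$ to $t'$ is at least $cn^{a/2}$. □

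### 3.3. Accuracy at equilibrium

One moment bound for the target is needed.

**Lemma 3.5.** *Under (3) and (4), $\int V^2\,d\pi_n\le C$.*

*Proof.* Let $m=\lceil n/2\rceil$, and let $\bar X=Z^{\mathsf T}\bar Y$ be the mean of the first $m$ replicates. By symmetry, $\mathrm E[\bar X\mid T]=T$.

Conditioning on $S=s$ multiplies the law of the first $m$ replicates by a ratio of two densities. The numerator is the density of the remaining replicates' contribution to $S$, and the denominator is the density of $S$ at its mean $s$. By (8), this ratio is bounded. Since $V^2$ is convex,

$$\mathrm E[V^2(T)\mid S=s]\le\mathrm E[V^2(\bar X)\mid S=s]\le C\,\mathrm E\,e^{mI(\bar X)/2}.$$

In the continuous case, the outer inequality holds for almost all conditioning values near $s$, and hence at $s$ by Fatou's lemma.

Let $I_j$ be the convex conjugate of $L_j$. Then $I(\bar X)\le\sum_jI_j(\bar Y_j)$, and the summands are independent. Chernoff's bound on each tail gives $\mathrm P\{mI_j(\bar Y_j)\ge x\}\le2e^{-x}$. The last expectation in the display is therefore at most $3^J$. □

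**Theorem 3.6.** *Assume (2)–(4). Let the updates satisfy (10), or more generally (13) and (14). In the lattice case, suppose that the chain is irreducible. Then for large $n$ the chain has a unique equilibrium distribution $\tilde\pi_n$, and*

$$\|\tilde\pi_n-\pi_n\|_{\rm TV}\le\int V\,d|\tilde\pi_n-\pi_n|\le C/n .$$

*Moreover, $\|\tilde P^m(t,\cdot)-\tilde\pi_n\|_{\rm TV}\le CV(t)r^m$ for all $t$ and $m$, where $r<1$ does not depend on $n$.*

*Proof.* An update from $t$ to $t'$ has $I(t')\le I(t)+D_u(t')$. Thus (13) gives $\tilde P_uV\le CV$ and $\tilde P_uV^2\le CV^2$.

The measures $\pi_n\tilde P_u$ and $\pi_n$ give the same law to $T_{-u}$. By (14), their ratio is $1+O(1/n)$ on $\{I\le\delta\}$. Off this set, $V\le e^{-n\delta/8}V^2$. By Lemma 3.5,

$$\int V\,d|\pi_n\tilde P_u-\pi_n|\le C\bigl(n^{-1}+e^{-n\delta/8}\bigr)\int V^2d\pi_n\le C/n .$$

Lemmas 3.3 and 3.4 allow the use of Lemma 2.1, whose norm lies between $\int V\,d|\sigma|$ and a constant multiple of it. The identity

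$$\pi_n\tilde P-\pi_n=\sum_{u=1}^a(\pi_n\tilde P_u-\pi_n)\tilde P_{u+1}\cdots\tilde P_a$$

now gives $\|\pi_n\tilde P-\pi_n\|\le C/n$. With $r=1-\alpha/2$, it follows that

$$\|\pi_n\tilde P^{m+1}-\pi_n\tilde P^m\|\le Cr^m/n .$$

Hence $\pi_n\tilde P^m$ converges to an invariant probability measure $\tilde\pi_n$, and $\|\tilde\pi_n-\pi_n\|\le C/n$. Applying Lemma 2.1 to the point mass at $t$ minus $\tilde\pi_n$ gives geometric convergence from every state, and hence uniqueness. □

### 3.4. The double saddlepoint chains

Kolassa's theorem closes with the assertion, based on Kolassa (1998a, b), that (11) and (12) satisfy (10). That assertion is not proved here, because under (2)–(4) it can fail in the extreme tail. Let $Y_1$ and $Y_2$ be standard exponential, $X=(Y_1,Y_1-Y_2)$, $a=1$ and $s=0$. At $t=(y,0)$,

$$w^2=4(y-1-\log y),\qquad \check z=\sqrt2\,y(y-1).$$

For fixed $n$, as $y\to\infty$,

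$$1-F^1=n^{-1/2}\phi(\sqrt n\,w)\Bigl(\frac1{\check z}-\frac{1+o(1)}{nw^3}\Bigr)$$

tends to zero through negative values. So $F^1$ is not monotone. The conclusion of the theorem nevertheless holds for both formulas.

To define the update for $F=F^1$ or $F^2$, draw $U$ uniformly on $(0,1)$. Start at $\tilde t$, move right if $U>F(\tilde t)$ and left otherwise, and stop when first $F=U$. In the lattice case, the continuity correction presumes unit spacing, that is, $e_u\in\Lambda$ for $u\le a$. There one replaces $\hat\beta_u$ by $2\sinh(\hat\beta_u/2)$ in $\check z$ and rounds the solution to the nearest multiple of $1/n$. When $F$ is monotone, these rules are the usual sampling by inversion.

**Corollary 3.7.** *Assume (2)–(4), and in the lattice case assume unit spacing and irreducibility. Then the conclusions of Theorem 3.6 hold for the chains formed from (11) and (12).*

*Proof.* We verify (13) and (14), first in the continuous case. By (15),

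$$\log(w/\check z)\le C\lambda_u\le C(|w|+w^2).$$

Suppose that $\sqrt n\,w\ge1$. Then $|1-F^1|\le\phi(\sqrt n\,w)(2+w/\check z)$, and the argument of $\Phi$ in (12) is at least $w\sqrt{n/2}$. In either case $|1-F|\le Ce^{-nD_u/2}$. Likewise, $|F|\le Ce^{-nD_u/2}$ when $\sqrt n\,w\le-1$.

Now $D_u\to\infty$ at both ends of the line. At an infinite end this follows from convexity. At a finite end it holds because $I$ is lower semicontinuous, and is infinite on any supporting hyperplane of probability zero. Thus $F=U$ has a solution, and at that solution

$$e^{nD_u/3}\le C\min(U,1-U)^{-2/3}. \tag{17}$$

The right side has finite expectation, which proves (13).

On $\{I\le2\delta\}$, $w$ is smooth and $\partial w/\partial t_u=\hat\beta_u/w>0$. The ratio $\check z/w$ is smooth, positive and equal to one where $w=0$. Hence $\chi_1=1/w-1/\check z$ and $\chi_2=w^{-1}\log(\check z/w)$ are smooth. With primes denoting derivatives in $w$ along the line,

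$$\frac{dF^1}{dw}=\sqrt n\,\phi(\sqrt n\,w)\Bigl(\frac w{\check z}+\frac{\chi_1'}n\Bigr),\qquad
\frac{dF^2}{dw}=\sqrt n\,\phi(\sqrt n\,w)\,\frac w{\check z}\,e^{-\chi_2^2/(2n)}\Bigl(1+\frac{\chi_2'}n\Bigr).$$

Therefore $\partial F/\partial t_u=\check f_u(1+O(1/n))$ on this set. The set is convex and contains $\tilde t$ whenever it contains $t$, so this derivative is the density of the update there. Now (9) gives (14).

In the lattice case the substitution increases $|\check z|$, so (17) still holds before rounding. Since $I_{uu}\le C$, we have $\hat\beta_u^2\le CD_u$. Rounding therefore changes $w$ by $O(1/n)$, and (13) follows.

The substitution also multiplies the leading term of $\partial F/\partial t_u$ by $\hat\beta_u/\{2\sinh(\hat\beta_u/2)\}$. For $I(t)\le\delta$ and $|x|\le1/(2n)$,

$$\check f_u(t+xe_u)=\check f_u(t)\,e^{-n\hat\beta_ux}(1+O(1/n)).$$

Averaging over $x$ cancels that multiplier, and (14) again follows from (9). □

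### 3.5. A model with unbounded skewness

Irreducibility and (10) do not suffice without (2). The example below makes a rare state hard to leave. Stevenson, Bürkner, Heathcote and Radev (2026), Proposition 2, use the same mechanism for a different measure of conditional error.

Let $Y_1\in\{0,1\}$ and $Y_2\in\mathbb Z$ have masses proportional to $e^{-y^2}$, and let $(k,l)$ be their totals over $n$ replicates. Take $a=d=2$ and $nT=(2k-l,\,l-k)$. Update $u$ moves $(k,l)$ in direction $(1,u)$, and the exact chain is irreducible. At $k=0$ and $k=n$, give $D_u$ and $\check f_u$ their limiting values, so that $\check f_u=\infty$ there.

By Stirling's formula, a binomial probability is at most its saddlepoint approximation. The exponential tilts of $Y_2$ and of $Y_2-uY_1$ have uniformly bounded central moments of each order, and give two adjacent integers probabilities bounded away from zero. The local Edgeworth expansion is therefore uniform over these tilts, and the saddlepoint approximations for $l$ and $l-uk$ have uniform relative error $O(1/n)$. It follows that $\tilde f_u=f_u$ satisfies (10) with $n_0=1$ and some $\kappa\ge1$.

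Fix $n$, and let $x$ be the state $(k,l)=(0,N)$. On either update line through $x$, as $N\to\infty$, the conditional probability of $x$ tends to one, and $D_u\to\infty$ at the other $n$ states. For large $N$ and any $\varepsilon\in(0,1)$, the bounds (10) therefore survive the following change on these two lines: move to $x$ with probability $1-\varepsilon$, and otherwise draw exactly.

The modified chain is irreducible. Each update leaves $x$ with probability at most $\varepsilon$. After leaving, the chain can be coupled to return no later than the exact chain, whose mean return time is finite and free of $\varepsilon$. Hence $\tilde\pi_n(x)\to1$ as $\varepsilon\to0$, whereas $\pi_n(x)\le(3/4)^n$. Choosing $\varepsilon$ small for each $n$ keeps the two distributions a fixed distance apart.
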